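\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,booktabs,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nuc}[1]{\left\|#1\right\|_*}
\newcommand{\op}[1]{\left\|#1\right\|_{\mathrm{op}}}
\DeclareMathOperator{\msign}{msign}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
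\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\prog}{prog}
\DeclareMathOperator{\Emb}{Emb}
\allowdisplaybreaks

\title{Gradient Low-Rank Projection at the Optimal Sampling Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Low-rank gradient projection shrinks the optimizer state of large language models, but it can destroy convergence. The GUM algorithm of Pan et al.\ restores convergence by giving each layer a full-rank Muon state with probability $q$. Its guarantee needs up to $\alpha^{-5}$ times as many stochastic gradients as that of Muon, where $\alpha=\min\{q,1-q\}$. This paper determines the true cost of layerwise sampling. We propose GUM with Deferred correction (GUM-D), which uses no more optimizer state than GUM and lowers the overhead from $\alpha^{-5}$ to $q^{-1}$. The bound holds under the same assumptions, for any number of layers and any projector, and has no dimension factor. We prove that $q^{-1}$ is optimal among methods with bounded iterates that use the full gradient with probability $q$ and an adaptively chosen low-rank sketch otherwise. We also find the exact complexity of GUM itself. Its overhead is $\alpha^{-4}$ in the noise term, and no choice of step size, momentum and period length does better.
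\end{abstract}

\section{Introduction}

Optimizer states take up a large share of the memory needed to train a large language model. GaLore \citep{galore} reduces this share by keeping the states in the span of the $r$ leading singular vectors of a stochastic gradient. When noise determines that span, the method need not converge \citep{golore}.

\citet{gum} repair this defect with layerwise sampling. In their algorithm, GaLore Unbiased with Muon (GUM), each layer spends a fraction $q$ of the training periods running Muon \citep{muon} on the part of the gradient that the projection discards. Let $L$ be the smoothness constant in the spectral norm, $\Delta$ the initial gap, $\sigma$ the noise level in the trace norm, and $\alpha=\min\{q,1-q\}$. For one weight matrix, their main theorem gives
\begin{equation}\label{eq:old}
\min_{s<T}\EE\nuc{\nabla f(W_s)}\le \cO\left(\frac1\alpha\sqrt{\frac{L\Delta}{T}}+\left(\frac{L\Delta\sigma^2}{\alpha^5T}\right)^{1/4}+\frac{\sigma}{\sqrt{\alpha^3T}}\right).
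\end{equation}
For comparison, the rate of full-memory Muon and the number of stochastic gradients it needs for accuracy $\eps$ are, up to constants,
\begin{equation}\label{eq:muon}
\Phi(T)\triangleq\sqrt{\frac{L\Delta}{T}}+\left(\frac{L\Delta\sigma^2}{T}\right)^{1/4},
\qquad
\cT(\eps)\triangleq\frac{L\Delta}{\eps^2}+\frac{L\Delta\sigma^2}{\eps^4}.
\end{equation}
The two rates agree when $q$ is a constant, but the memory saving comes from taking $q$ small. With 2 of 32 layers sampled, as in the LLaMA-3-8B runs of \citet{gum}, the factor $\alpha^{-5}$ exceeds $10^6$, whereas $q^{-1}=16$.

We separate this loss into the parts due to the analysis, to the algorithm, and to sampling itself. Our contributions are listed below and in Table~\ref{tab:rates}.
\begin{itemize}
\item We propose \textbf{GUM} with \textbf{D}eferred correction (\textbf{GUM-D}). Within the memory of GUM, it converges at the rate $\cO(\Phi(qT))$, so it needs $\cO(\cT(\eps)/q)$ gradients. The result covers any number of interacting layers (Theorem~\ref{thm:main}).
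\item We show that the unmodified GUM has complexity $\Theta(\cT(\alpha\eps))$. The upper bound improves \eqref{eq:old} to $\cO(\Phi(T)/\alpha)$ (Theorem~\ref{thm:gum}). The lower bound holds for every constant step size, momentum and period length (Theorem~\ref{thm:gumlower}).
\item We show that $\Omega(\cT(\eps)/q)$ gradients are necessary for a broad class of sampled low-rank methods, whatever their base optimizer (Theorem~\ref{thm:minimax}). GUM-D is therefore optimal in this class, up to an absolute constant.
\end{itemize}

\begin{table}[t]
\centering
\caption{\textbf{Overhead} on the two terms of $\cT(\eps)$. For DRAM, $\mu$ is the total rank divided by the number of rows $m$, and $\sigma^2=m\sigma_{\mathrm F}^2$, where $\sigma_{\mathrm F}^2$ is the Frobenius variance. Our upper bounds also hold with this $\sigma$.}
\label{tab:rates}
\vspace{2mm}
\begin{tabular}{lccl}
\toprule
Method & $L\Delta/\eps^2$ & $L\Delta\sigma^2/\eps^4$ & Matching lower bound\\
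\midrule
GUM \citep[Theorem 1]{gum} & $\alpha^{-2}$ & $\alpha^{-5}$ & \\
DRAM \citep[Corollary 1]{dram} & $\mu^{-2}$ & $\mu^{-3}$ & \\
\midrule
GUM (Theorem~\ref{thm:gum}) & $\alpha^{-2}$ & $\alpha^{-4}$ & Theorem~\ref{thm:gumlower}\\
GUM-D (Theorem~\ref{thm:main}) & $q^{-1}$ & $q^{-1}$ & Theorem~\ref{thm:minimax}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Low-Rank Methods with Guarantees.} The closest work is \citet{gum}, whose setting and assumptions we adopt. GoLore \citep{golore} makes low-rank momentum SGD convergent by drawing the projector at random. DRAM \citep{dram} obtains convergence for Muon by combining principal and random directions. We compare with its bound in Section~\ref{sec:conv}. Fira \citep{fira} and the residual-correction methods of \citet{pmrc} add the discarded part of the gradient to every update. They thus use the whole gradient at each iteration and lie outside the sampling model studied here.

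\textbf{Layerwise and Periodic Updates.} Layerwise sampling for memory reduction comes from LISA \citep{lisa}, and Drop-Muon \citep{dropmuon} analyzes Muon on random subsets of layers. \citet{omgd} traverse coordinate masks without replacement and analyze many steps at once, for Euclidean finite sums. MuonBP \citep{muonbp} uses different step sizes for its cheap and its full orthogonalization steps. Multi-step analysis and separate step sizes are also ingredients of GUM-D.

\textbf{Muon and Lower Bounds.} The momentum analysis of Muon \citep{lihong} descends from that of normalized SGD \citep{cutkosky}. The matrix noise condition below appears in \citet{asgo}, and \citet{tao} analyze Muon under such a condition without dimension factors. \citet{zhanglin} prove spectral-norm lower bounds for methods that see every gradient in full. Theorem~\ref{thm:minimax} uses the hard function and oracle of \citet{carmon} and \citet{arjevani}, together with a matrix version of their random embedding. The proof of Theorem~\ref{thm:gumlower} uses two known effects: noise can select the GaLore subspace \citep{golore}, and skewed noise can push a sign method uphill \citep{karimireddy}. Long momentum averages out the second effect, so that regime requires a different construction.

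\section{Algorithm}\label{sec:alg}

The weights $W$ consist of $N_L$ blocks, where block $\ell$ lies in $\RR^{m_\ell\times n_\ell}$ and $m_\ell\le n_\ell$. We write $\msign(X)=UV^\top$ for a compact SVD $X=U\Sigma V^\top$, with $\msign(0)=0$. Training runs in periods of $K$ iterations. The $s$-th query point is $W_s$, and $G_{t,k}$ is the stochastic gradient at $W_{tK+k}$.

Block $\ell$ is sampled in period $t$ if $\xi_{t,\ell}=1$, where $\xi_{t,\ell}\sim\mathrm{Bernoulli}(q)$. The vectors $\xi_t$ are independent of each other and of all other randomness. The entries of one $\xi_t$ may be dependent, so sampling exactly $\gamma=qN_L$ blocks is allowed.

\subsection{The Effect of Orthogonalization on GUM}

GUM takes the $r$ leading left singular vectors $P_{t,\ell}$ of $G_{t,0,\ell}$ and restarts its momentum in each period. Let $\Pi_{t,\ell}=P_{t,\ell}P_{t,\ell}^\top$. A sampled block feeds $\frac1q(I-\Pi_{t,\ell})G_{t,k,\ell}$ to Muon, and any other block feeds $\frac1{1-q}\Pi_{t,\ell}G_{t,k,\ell}$. Since $\msign$ ignores positive scalars, the update is
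\begin{equation}\label{eq:gum}
W_{tK+k+1,\ell}=W_{tK+k,\ell}-\eta\msign(Q_{t,\ell}M_{t,k,\ell}),
\qquad
M_{t,k}\triangleq\frac{\sum_{i=0}^k\beta^{k-i}G_{t,i}}{\sum_{i=0}^k\beta^{k-i}},
\end{equation}
where $Q_{t,\ell}=I-\Pi_{t,\ell}$ if $\xi_{t,\ell}=1$, and $Q_{t,\ell}=\Pi_{t,\ell}$ otherwise.

The weights $1/q$ and $1/(1-q)$ make the input of Muon unbiased, but they do not appear in \eqref{eq:gum}. If the projector misses the gradient, a fraction $q$ of the steps makes progress, while every step contributes error.

\subsection{GUM with Deferred Correction}

\begin{algorithm}[t]
\caption{\textbf{GUM} with \textbf{D}eferred correction (\textbf{GUM-D})}
\label{alg:gumd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} weights $W$, rank $r$, probability $q$, period length $K$, momentum $\beta$, radius $\rho$, number of epochs $\tau$
\STATE Set $J=\lfloor1/q\rfloor$ and $\eta=\rho/(JK)$
\FOR{$t=0$ \textbf{to} $\tau J-1$}
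\STATE If $J$ divides $t$, start a new epoch and mark every block as \emph{pending}
\STATE Draw $\xi_t$, and call block $\ell$ \emph{active} if it is pending and $\xi_{t,\ell}=1$
\STATE Reset every buffer $R_\ell$ to $0$
\FOR{$k=0$ \textbf{to} $K-1$}
\STATE $G\gets G(W)$. If $k=0$, set $P_\ell\gets\texttt{get\_projector}(G_\ell)$ for every block
\STATE Inactive blocks: $R_\ell\gets\beta R_\ell+P_\ell^\top G_\ell$, then $W_\ell\gets W_\ell-\eta P_\ell\msign(R_\ell)$
\STATE Active blocks: $R_\ell\gets\beta R_\ell+G_\ell$, then $W_\ell\gets W_\ell-\eta P_\ell\msign(P_\ell^\top R_\ell)$
\ENDFOR
\STATE Active blocks: $W_\ell\gets W_\ell-\rho\msign(R_\ell-P_\ell P_\ell^\top R_\ell)$, and remove the pending mark
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:gumd} groups $J=\lfloor1/q\rfloor$ periods into an epoch. Every block takes a low-rank step at every iteration. The full-rank correction differs from that of GUM in three ways.
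\begin{itemize}
\item \textbf{It is weighted after orthogonalization.} One correction is as long as all the low-rank steps of $J\approx1/q$ periods together.
\item \textbf{It is deferred to the end of the period.} The gradients of a period then do not depend on which blocks are active. As a result, the corrections incur only a fraction $q$ of the momentum error.
\item \textbf{It is applied at most once per block and epoch.} The smoothness bound charges order $L\rho^2$ for a move of length $\rho$, however few blocks take part. Paying this in each period would give an overhead of $q^{-2}$. With the pending marks, it is paid once per epoch.
\end{itemize}

The routine \texttt{get\_projector} may return any matrix with $r$ orthonormal columns. It may use the gradients seen so far and independent randomness, but not $\xi_t$. The GaLore projector is one such choice.

As in GUM, an inactive block stores $r(m_\ell+n_\ell)$ numbers and an active block stores $rm_\ell+m_\ell n_\ell$. Every active block is sampled, so the optimizer state never exceeds that of GUM. Each correction needs one full-size orthogonalization instead of $K$.

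\section{Convergence Analysis of GUM-D and GUM}\label{sec:conv}

For tuples of blocks, let $\op{W}=\max_\ell\op{W_\ell}$ and $\nuc{G}=\sum_\ell\nuc{G_\ell}$. These two norms are dual. For $N_L=1$, the following assumptions are those of \citet{gum}.

\begin{assumption}[Lower bounded]\label{as:lb}
$f(W_0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
$\nuc{\nabla f(W)-\nabla f(W')}\le L\op{W-W'}$ for all $W,W'$.
\end{assumption}
\begin{assumption}[Gradient noise]\label{as:noise}
Each oracle call uses a fresh independent seed and returns $G(W)=\nabla f(W)+N(W)$. There are matrices $V_\ell$ with $\sum_\ell\nuc{V_\ell}\le\sigma$ such that, for all $W$ and $\ell$,
\[
\EE[N_\ell(W)]=0,\qquad \EE\left[N_\ell(W)N_\ell(W)^\top\right]\preceq V_\ell V_\ell^\top.
\]
\end{assumption}
\begin{assumption}[Exact orthogonalization]\label{as:ns}
The map $\msign$ is evaluated exactly.
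\end{assumption}

\begin{theorem}[Non-convex convergence of GUM-D]\label{thm:main}
Let Assumptions~\ref{as:lb}--\ref{as:ns} hold, with $q\in(0,1]$ and $1-1/K\le\beta\le1$. For any number of blocks and any projector rule, Algorithm~\ref{alg:gumd} satisfies
\begin{equation}\label{eq:main}
\frac1\tau\sum_{i=0}^{\tau-1}\EE\nuc{\nabla f(W_{iJK})}\le\frac{2\Delta}{\rho\tau}+20L\rho+\frac{20\sigma}{\sqrt K}.
\end{equation}
For $0<\eps\le\sqrt{2L\Delta}$, the choice
\begin{equation}\label{eq:params}
\rho=\frac{\eps}{60L},\qquad K=\max\left\{1,\left\lceil\frac{3600\sigma^2}{\eps^2}\right\rceil\right\},\qquad \tau=\left\lceil\frac{360L\Delta}{\eps^2}\right\rceil
\end{equation}
makes the right side at most $\eps$ and uses $\cO(\cT(\eps)/q)$ stochastic gradients. Consequently, for every budget $T\ge1$, the parameters can be set so that
\[
\min_{s<T}\EE\nuc{\nabla f(W_s)}\le\cO\left(\sqrt{\frac{L\Delta}{qT}}+\left(\frac{L\Delta\sigma^2}{qT}\right)^{1/4}\right).
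\]
\end{theorem}

\begin{theorem}[Non-convex convergence of GUM]\label{thm:gum}
Let Assumptions~\ref{as:lb}--\ref{as:ns} hold, with $q\in(0,1)$ and $0<\eps\le\sqrt{2L\Delta}$. Take $\rho,K,\tau$ from \eqref{eq:params} with $\alpha\eps$ in place of $\eps$, and let $\eta=\rho/K$ and $1-1/K\le\beta\le1$. For any number of blocks, GUM satisfies $\frac1\tau\sum_{t<\tau}\EE\nuc{\nabla f(W_{tK})}\le\eps$ and uses $\cO(\cT(\alpha\eps))$ stochastic gradients. Consequently, for every budget $T\ge1$, the parameters can be set so that
\[
\min_{s<T}\EE\nuc{\nabla f(W_s)}\le\cO\left(\frac1\alpha\sqrt{\frac{L\Delta}{T}}+\left(\frac{L\Delta\sigma^2}{\alpha^4T}\right)^{1/4}\right).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}. Theorem~\ref{thm:main} says that $T$ iterations of GUM-D are worth $qT$ iterations of Muon. With a single block, one could also obtain this by idling whenever the block is not sampled. Peak memory falls only when different blocks are sampled at different times, and then the blocks change each other's gradients. The theorem shows that this interaction costs only a constant factor.

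The proofs cover two variations. First, Assumption~\ref{as:ns} may be dropped for any map $O$ with $\op{O(X)}\le1$, $\mathrm{range}(O(X))\subseteq\mathrm{range}(X)$ and $\langle X,O(X)\rangle\ge\kappa\nuc X$. Both rates are then multiplied by $1/\kappa$. Second, the matrix noise bound may be replaced by $\EE\|N_\ell\|_{\mathrm F}^2\le\sigma_{\mathrm F,\ell}^2$, with $\sigma=\sum_\ell\sqrt{m_\ell}\,\sigma_{\mathrm F,\ell}$.

The second variation is the setting of DRAM. At total rank $\mu m$, \citet[Corollary 1]{dram} prove the rate
\[
\cO\left(\delta^{-1}\left[\sqrt{L\Delta/T}+(\mu mL\Delta\sigma_{\mathrm F}^2/T)^{1/4}\right]\right)
\]
with a coverage factor $\delta\le\mu$. GUM-D with $q=\mu$ and $r\le\mu m$ has expected memory of the same order. It saves a factor $1/\mu$ in the deterministic term of the complexity and $1/\mu^2$ in the noise term. DRAM retains the advantage that its memory bound holds for each matrix at all times. For GUM-D, a peak bound of the same order requires at least $1/\mu$ blocks of comparable size.

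\section{Lower Bounds}\label{sec:lower}

In this section $N_L=1$, $W_0=0$, $L,\Delta,\sigma>0$ and $r\ge1$. The letter $c$ denotes a sufficiently small absolute constant. As the upper bounds are dimension-free, the hard problems may have large dimension. The proofs are in Appendix~\ref{app:lower}.

\subsection{The Exact Complexity of GUM}

\begin{theorem}[Lower bound for GUM]\label{thm:gumlower}
Let $q\in(0,1)$, $0<\eps\le c\sqrt{L\Delta}$ and $1\le T\le c\,\cT(\alpha\eps)$. For every $\eta>0$, $\beta\in[0,1]$ and $K\ge1$, there is a problem satisfying Assumptions~\ref{as:lb}--\ref{as:noise} on which GUM, as given by \eqref{eq:gum}, has
\[
\EE\Big[\min_{s<T}\nuc{\nabla f(W_s)}\Big]>\eps.
\]
\end{theorem}

Together with Theorem~\ref{thm:gum}, this shows that optimally tuned GUM has complexity $\Theta(\cT(\alpha\eps))$. For $q\le1/2$ and $\eps\le\sigma$, it is slower than GUM-D in the worst case by a factor of order $q^{-3}$.

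The hard problem has two subspaces. The rarely updated one carries a gradient of size about $\eps$, so progress there is slow unless $\eta$ is large. When $\eta$ is large, unbiased noise drives the frequently updated one uphill, fast enough to cancel that progress. For long momentum we use a ratchet. The iterate waits on a slope until a rare large gradient arrives, and the momentum of that gradient carries it to a higher plateau.

\subsection{Optimality of GUM-D}

\begin{definition}[Sampled low-rank method]\label{def:class}
Fix $q,r$ and constants $B,D>0$ that do not depend on the dimensions $m,n$. The internal randomness of the method includes a schedule $(\zeta_s)$ of bits with $\PP(\zeta_s=1)\le q$. Each query $W_s$ is a measurable function of this randomness and of earlier observations, with values in $\{\op W\le D\}$. Let $G_s=G(W_s)$. If $\zeta_s=1$, the method observes $G_s$. Otherwise it observes, in this order,
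\begin{enumerate}
\item[(i)] the $r$ leading left singular directions of $G_s$, as lines;
\item[(ii)] a message of at most $B(m+n)$ bits, computed from $G_0,\dots,G_s$ by any rule;
\item[(iii)] the exact product $P_s^\top G_s$, for a matrix $P_s\in\RR^{m\times r}$ of its choice.
\end{enumerate}
\end{definition}

Memory and computation are unrestricted. The message is long enough to describe any rank-$r$ projector at fixed precision. With dimension-independent parameters, the class contains GaLore-Muon, DRAM, GUM, and GUM-D with GaLore or random projectors.

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let $q\in(0,1]$, $0<\eps\le c\sqrt{L\Delta}$ and $1\le T\le c\,\cT(\eps)/q$. For all $r,B,D$ there are dimensions $m\le n$ with the following property. For every sampled low-rank method, there is a problem on $\RR^{m\times n}$ satisfying Assumptions~\ref{as:lb}--\ref{as:noise} on which
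\[
\EE\Big[\min_{s<T}\nuc{\nabla f(W_s)}\Big]>\eps.
\]
\end{theorem}

The dimension-free minimax complexity of the class is therefore $\Theta(\cT(\eps)/q)$, and GUM-D attains it.

\section{Conclusions}

Sampling full-rank updates with probability $q$ must cost a factor $1/q$ in stochastic gradients. GUM pays $\alpha^{-4}$ in the noise term, because orthogonalization removes its importance weights. Weighting the correction after orthogonalization, deferring it, and applying it once per epoch reaches the optimal cost with the same optimizer memory.

\appendix

\section{Proofs of Section~\ref{sec:conv}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:main}}

We use $M_{t,k}$ from \eqref{eq:gum} for both algorithms and all blocks, whether or not it is stored. Integrating Assumption~\ref{as:smooth} along a segment gives
\begin{equation}\label{eq:descent}
f(W')\le f(W)+\langle\nabla f(W),W'-W\rangle+\frac L2\op{W'-W}^2.
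\end{equation}
Minimizing the right side over $W'$ at $W=W_0$ shows that $\nuc{\nabla f(W_0)}\le\sqrt{2L\Delta}$.

The first lemma measures an update against an arbitrary reference matrix.

\begin{lemma}[Projected alignment]\label{lem:align}
For an orthogonal projection $Q$ and matrices $X,M$,
\[
\langle X,\msign(QM)\rangle\ge\nuc{QX}-2\nuc{M-X}.
\]
\end{lemma}
\begin{proof}
The matrix $U=\msign(QM)$ satisfies $QU=U$ and $\op U\le1$. Hence $\langle M,U\rangle=\nuc{QM}\ge\nuc{QX}-\nuc{M-X}$ and $\langle X-M,U\rangle\ge-\nuc{M-X}$. Add the two inequalities.
\end{proof}

The second lemma compares the momentum with the gradient at a nearby point. The weights in $M_{t,k}$ sum to one, so the restart causes no bias. A restart bias is what produces the fifth power of $\alpha$ in the proof of \eqref{eq:old}.

\begin{lemma}[Momentum error]\label{lem:mom}
Let $1-1/K\le\beta\le1$. Suppose that all query points of period $t$ lie within distance $\rho'$ of a random point $\bar W$. Then $e_{t,k}\triangleq\EE\nuc{M_{t,k}-\nabla f(\bar W)}$ satisfies
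\[
e_{t,k}\le L\rho'+\sigma\sqrt{\frac{\mathrm e}{k+1}},
\qquad
\frac1K\sum_{k=0}^{K-1}e_{t,k}\le L\rho'+2\sigma\sqrt{\frac{\mathrm e}{K}}.
\]
\end{lemma}
\begin{proof}
Write $M_{t,k}=\sum_{i\le k}c_iG_{t,i}$, where $c_i\ge0$ and $\sum_ic_i=1$. Since $\beta^k\ge(1-1/K)^{K-1}\ge1/\mathrm e$, we have $\sum_ic_i^2\le\max_ic_i\le\mathrm e/(k+1)$. By Assumption~\ref{as:smooth}, the corresponding average of true gradients is within $L\rho'$ of $\nabla f(\bar W)$.

Let $Y=\sum_ic_iN_{t,i}$, where $N_{t,i}$ is the noise in $G_{t,i}$. The noises are martingale differences, so $\EE[Y_\ell Y_\ell^\top]\preceq(\sum_ic_i^2)V_\ell V_\ell^\top$. The map $A\mapsto\tr(A^{1/2})$ is concave and monotone on positive semidefinite matrices. Therefore
\[
\EE\nuc{Y_\ell}\le\tr\Big(\big(\EE[Y_\ell Y_\ell^\top]\big)^{1/2}\Big)\le\Big(\sum_ic_i^2\Big)^{1/2}\nuc{V_\ell}.
\]
Summing over $\ell$ proves the first claim. The second follows from $\sum_{k=1}^Kk^{-1/2}\le2\sqrt K$.
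\end{proof}

The two variations in Section~\ref{sec:conv} affect only these lemmas. With the map $O$, the proof of Lemma~\ref{lem:align} gives $\kappa\nuc{QX}$ in place of $\nuc{QX}$. With Frobenius noise, use $\nuc{Y_\ell}\le\sqrt{m_\ell}\|Y_\ell\|_{\mathrm F}$ in Lemma~\ref{lem:mom}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an epoch and number its periods $t=0,\dots,J-1$. Let $\bar W$ and $\bar W^+$ be the weights at its start and end, and let $\bar G=\nabla f(\bar W)$. Let $\chi_{t,\ell}$ indicate that block $\ell$ is pending at the start of period $t$.

If $P^\top P=I$, then $P\msign(P^\top M)=\msign(PP^\top M)$. Active and inactive blocks therefore take the same low-rank step, and
\begin{equation}\label{eq:move}
\bar W_\ell-\bar W^+_\ell=\sum_{t=0}^{J-1}\left[\eta\sum_{k=0}^{K-1}\msign(\Pi_{t,\ell}M_{t,k,\ell})+\rho\,\chi_{t,\ell}\,\xi_{t,\ell}\msign\big((I-\Pi_{t,\ell})M_{t,K-1,\ell}\big)\right].
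\end{equation}
We have $\eta JK=\rho$ and $\sum_t\chi_{t,\ell}\xi_{t,\ell}\le1$. Thus all iterates of the epoch, including $\bar W^+$, lie within $2\rho$ of $\bar W$.

The query points of period $t$ do not depend on $\xi_t$, because the correction comes after them. So $\xi_t$ is independent of $(\bar G,\chi_t,\Pi_t,M_{t,K-1})$. Pair \eqref{eq:move} with $\bar G_\ell$, apply Lemma~\ref{lem:align}, sum over blocks and take expectations:
\begin{align}
\EE\langle\bar G,\bar W-\bar W^+\rangle\ge{}&\sum_{t,\ell}\EE\left[\frac\rho J\nuc{\Pi_{t,\ell}\bar G_\ell}+\rho q\,\chi_{t,\ell}\nuc{(I-\Pi_{t,\ell})\bar G_\ell}\right]\label{eq:gain}\\
&-2\eta\sum_{t,k}e_{t,k}-2\rho q\sum_te_{t,K-1}.\label{eq:loss}
\end{align}

Since $1/J\ge q$, the triangle inequality bounds the bracket in \eqref{eq:gain} from below by $\rho q\chi_{t,\ell}\nuc{\bar G_\ell}$. The indicator $\chi_{t,\ell}$ depends only on the samplings within the epoch. It is thus independent of $\bar G$ and has mean $(1-q)^t$. The sum in \eqref{eq:gain} is consequently at least
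\[
\rho\left(1-(1-q)^J\right)\EE\nuc{\bar G}\ge\frac\rho2\,\EE\nuc{\bar G},
\]
where we used $q>1/(J+1)$ and $(1+1/J)^J\ge2$.

By Lemma~\ref{lem:mom} with $\rho'=2\rho$, and since $qJ\le1$, the terms subtracted in \eqref{eq:loss} total at most $8L\rho^2+6\sqrt{\mathrm e}\,\rho\sigma/\sqrt K$. As $6\sqrt{\mathrm e}<10$, inequality \eqref{eq:descent} gives
\[
\EE f(\bar W^+)\le\EE f(\bar W)-\frac\rho2\,\EE\nuc{\bar G}+10L\rho^2+\frac{10\rho\sigma}{\sqrt K}.
\]
Summing over the $\tau$ epochs proves \eqref{eq:main}.

Under \eqref{eq:params}, each term on the right of \eqref{eq:main} is at most $\eps/3$, and $\tau JK=\cO(\cT(\eps)/q)$. Given a budget $T$, set $\eps=C\Phi(qT)$ for a large absolute constant $C$. If $\eps>\sqrt{2L\Delta}$, then $W_0$ already has the required accuracy. Otherwise $\cT(\eps)\le2qT/C^2$, so the run fits in the budget.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gum}}

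\begin{proof}
Fix a period $t$, and let $\bar W=W_{tK}$ and $\bar G=\nabla f(\bar W)$. The period stays within $\eta K=\rho$ of $\bar W$. Since $\xi_t$ is independent of $(\bar G,\Pi_t)$,
\[
\EE\nuc{Q_{t,\ell}\bar G_\ell}=(1-q)\EE\nuc{\Pi_{t,\ell}\bar G_\ell}+q\,\EE\nuc{(I-\Pi_{t,\ell})\bar G_\ell}\ge\alpha\,\EE\nuc{\bar G_\ell}.
\]
Apply \eqref{eq:descent} across the whole period, followed by Lemmas~\ref{lem:align} and~\ref{lem:mom}:
\[
\EE f(W_{(t+1)K})\le\EE f(W_{tK})-\alpha\rho\,\EE\nuc{\bar G}+2\rho\left(L\rho+2\sigma\sqrt{\mathrm e/K}\right)+\frac L2\rho^2.
\]
Summing over $t$ yields
\[
\frac\alpha\tau\sum_{t<\tau}\EE\nuc{\nabla f(W_{tK})}\le\frac{\Delta}{\rho\tau}+\frac52L\rho+\frac{7\sigma}{\sqrt K}\le\alpha\eps.
\]
The number of gradients is $\tau K=\cO(\cT(\alpha\eps))$. For a budget $T$, take $\eps=C\Phi(T)/\alpha$ and conclude as in the previous proof.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

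\subsection{Proof of Theorem~\ref{thm:gumlower}}

Sample means of i.i.d.\ variables form a reverse martingale. By Doob's maximal inequality, i.i.d.\ bits $z_i$ of mean at most $p$ satisfy, for every $\lambda>1$,
\begin{equation}\label{eq:max}
\PP\left(z_1+\dots+z_s\le\lambda ps\ \text{ for all }s\ge1\right)\ge1-1/\lambda.
\end{equation}

We begin with a scalar process in which the noise may depend on the past and ties may be broken at will. Both freedoms are removed afterwards. Fix $\eta,\beta,K$ and a differentiable $\varphi:\RR\to\RR$. At step $s=0,1,\dots$, a \emph{strategy} draws a bit $z_s$ whose law depends on the history $(z_0,\dots,z_{s-1})$. It then outputs a number $g_s$ and a move $d_s\in\{-1,0,1\}$, both determined by $z_0,\dots,z_s$. Define
\[
x_0=0,\qquad x_{s+1}=x_s+\eta d_s,\qquad S_s=\sum_{i=0}^{s\bmod K}\beta^ig_{s-i}.
\]
We require that $\EE[g_s\mid\text{history}]=\varphi'(x_s)$, and that $d_s=-\sign(S_s)$ whenever $S_s\ne0$.

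\begin{lemma}[Ascent under unbiased noise]\label{lem:ascent}
There is an absolute constant $C_0$ with the following property. For all $a,\eta>0$, $\beta\in[0,1]$ and integers $K,w\ge1$, there are a function $\varphi$ with $\varphi(0)=0$ and a strategy such that
\[
|\varphi'|\le C_0a,\qquad \Lip(\varphi')\le\frac{C_0a}{\eta w},\qquad \Var(g_s\mid\text{history})\le C_0a^2(w-1).
\]
Moreover, with probability at least $1/2$,
\begin{equation}\label{eq:ascent}
\varphi(x_s)\ge a\eta s-C_0a\eta(w-1)\quad\text{for all }s\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Multiplying $\varphi$ and all $g_s$ by a positive number does not change the moves. After also rescaling $x$, it suffices to treat $a=\eta=1$ and to prove \eqref{eq:ascent} with $s/400$ in place of $s$. Put $n_0=100w$.

\textbf{Case I: $w=1$.} Take $\varphi(x)=x-\sin(2\pi x)/(2\pi)$, whose derivative vanishes at the integers. Let $g_s=0$ and $d_s=1$. Then $\varphi(x_s)=s$.

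\textbf{Case II: $w\ge2$, and either $K\le n_0$ or $\beta^{n_0}\le1/33$.} Take $\varphi(x)=x$. Let the $z_s$ be i.i.d.\ with mean $p=1/(16n_0)$, and let $g_s=-1+2z_s/p$. This has mean $1$ and variance at most $64n_0$. Move right on ties. Call a step $j$ \emph{bad} if $S_j>0$, and put $Z_s=\sum_{j<s}z_j$.

At most $n_0Z_s$ of the steps $j<s$ have $z_{j-i}=1$ for some $0\le i<n_0$. Any other bad step must have $j\bmod K\ge n_0$. This forces $K>n_0$ and hence $\beta^{n_0}\le1/33$. Such a step also satisfies
\[
\frac2p\sum_{i=n_0}^{j}\beta^iz_{j-i}>\frac{1-\beta^{n_0}}{1-\beta}.
\]
Summed over all $j<s$, the left side is at most $\frac2pZ_s\beta^{n_0}/(1-\beta)$. The number of these other bad steps is therefore at most $\frac2pZ_s\cdot\frac1{32}=n_0Z_s$.

By \eqref{eq:max}, with probability at least $1/2$ we have $Z_s\le2ps$ for all $s$. On this event at most $2n_0Z_s\le s/4$ of the first $s$ steps are bad, so $\varphi(x_s)\ge s/2$.

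\textbf{Case III: $w\ge2$, $K>n_0$ and $\beta^{n_0}>1/33$.} Let $\varphi'$ be the $4w$-periodic piecewise linear function through
\[
(0,0),\quad(w,-1),\quad(2w,0),\quad(3w,2),\quad(4w,0).
\]
Then $|\varphi'|\le2$, $\Lip(\varphi')\le2/w$, $\varphi(x+4w)=\varphi(x)+w$, and $\varphi\ge-w$ on $[0,4w]$. At the integers of one period, the negative values of $\varphi'$ sum to $-w$ and the positive values sum to $2w$. For $1\le j\le4w-1$ define
\[
H_j=\sum_{i=j+1}^{4w-1}\beta^{j-i}\varphi'(i).
\]
Then $H_{4w-1}=0$ and
\begin{equation}\label{eq:rec}
-H_{j+1}=-\beta H_j+\varphi'(j+1)\qquad(1\le j\le4w-2).
\end{equation}
The weights $\beta^{j-i}$ lie in $[1,33]$ and are nondecreasing in $i$, and the negative terms come first. Hence, for $j\le2w$,
\[
w\le\beta^{j-2w}\sum_{i=j+1}^{4w-1}\varphi'(i)\le H_j\le66w.
\]
For $2w<j\le4w-2$ all terms are positive, so $H_j>0$ there as well.

The strategy works in rounds of $n_0$ steps. A round starts with zero momentum at a multiple of $4w$, which we label as site $0$. Its default route is to walk to site $w$, stay there for $94w$ steps, walk back to $0$, and rest. At site $0$ the output is $0$. At each step of the route at a site $j\in\{1,\dots,w\}$, the output is
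\[
g_s=\begin{cases}-H_j&\text{with probability }|\varphi'(j)|/H_j\quad\text{(a \emph{kick})},\\0&\text{otherwise.}\end{cases}
\]
This has mean $\varphi'(j)$ and variance at most $|\varphi'(j)|H_j\le66w$. Until a kick occurs the momentum is zero, so the route is permitted.

After a kick, the strategy abandons the route and outputs exact derivatives for the rest of the round. By \eqref{eq:rec}, the momentum at each subsequent site $i\le4w-1$ equals $-H_i$. The iterate therefore moves right until site $4w-1$, where the momentum is exactly zero. It then moves right once more and rests at $4w$, where $\varphi'=0$.

The route takes $96w$ steps and the climb takes at most $4w$. Every round thus ends with zero momentum, at site $4w$ if there was a kick and at site $0$ otherwise. In each period the strategy plays $\lfloor K/n_0\rfloor\ge1$ rounds and then rests, so restarts have no effect.

The rounds are i.i.d., and a round has no kick with probability at most $(1-\frac1{66w})^{94w}<1/4$. By \eqref{eq:max}, with probability at least $1/2$, at least half of the first $i$ rounds have a kick, for every $i$. A round and the rest following it take fewer than $2n_0$ steps, so at least $s/(2n_0)-1$ rounds are complete after $s$ steps. On this event,
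\[
\varphi(x_s)\ge\frac w2\left(\frac{s}{200w}-1\right)-w=\frac{s}{400}-\frac{3w}2.
\]
In Cases II and III we have $w\le2(w-1)$, so all bounds take the stated form.
\end{proof}

We now realize this process inside GUM with an oracle whose law depends only on the query point. Small extra coordinates record the history in the weights and resolve the ties.

\begin{proof}[Proof of Theorem~\ref{thm:gumlower}]
Set
\[
\eps'=24\eps,\qquad a=6\alpha\eps',\qquad \eta_0=\min\left\{\frac{2C_0a}{L},\frac{4C_0^2a^3}{L\sigma^2}\right\}.
\]

\textbf{Step 1: the scalar process.} If $\eta<\eta_0$, take $\varphi=0$ and $z_s=g_s=d_s=0$. If $\eta\ge\eta_0$, apply Lemma~\ref{lem:ascent} with $w=\lceil2C_0a/(L\eta)\rceil$. In that case, either $w=1$ and the variance is zero, or $\eta\ge4C_0^2a^3/(L\sigma^2)$ and the variance is at most $2C_0^2a^3/(L\eta)\le\sigma^2/2$. So for every $\eta$,
\[
|\varphi'|\le C_0a,\qquad\Lip(\varphi')\le L/2,\qquad\Var(g_s\mid\text{history})\le\sigma^2/2.
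\]
When $\eta\ge\eta_0$, the term subtracted in \eqref{eq:ascent} is at most $2C_0^2a^2/L$. This is at most $\Delta/4$, since $\eps\le c\sqrt{L\Delta}$.

\textbf{Step 2: recording the history.} Consider row vectors in $\RR^{2T+1}$, with Euclidean norm $|\cdot|$ and standard basis $e_0$ and $e_{s,z}$, for $0\le s<T$ and $z\in\{0,1\}$. For small $\delta>0$, let $v_0=0$ and
\[
b_s=g_se_0+\delta^{2(T-s)}\left(-d_se_0+\delta e_{s,z_s}\right),\qquad
\Gamma_s=\sum_{i=0}^{s\bmod K}\beta^ib_{s-i},\qquad
v_{s+1}=v_s-\eta\frac{\Gamma_s}{|\Gamma_s|}.
\]
Both $b_s$ and $\Gamma_s$ have a positive $e_{s,z_s}$ coordinate, so they are nonzero. The $e_{j,z}$ coordinate of $v_s$ is negative if $j<s$ and $z_j=z$, and is zero otherwise. Thus the vector $v_s$ determines $s$ and the history $(z_0,\dots,z_{s-1})$.

As $\delta\to0$,
\[
\Gamma_s=S_se_0+\delta^{2(T-s)}\left(-d_se_0+\delta e_{s,z_s}+\cO(\delta^2)\right).
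\]
If $S_s\ne0$, the term $S_se_0$ dominates. If $S_s=0\ne d_s$, the term with $d_s$ dominates. If $S_s=d_s=0$, the term with $e_{s,z_s}$ dominates. In each case the $e_0$ coordinate of $-\Gamma_s/|\Gamma_s|$ tends to $d_s$. Hence $\hat x_s\triangleq\langle v_s,e_0\rangle\to x_s$, uniformly over the finitely many possible histories.

The vector $b_s$ has a small bias, which we cancel with a rare outcome. Let $\theta=1/(2T)$ and
\[
b_s^\star=\frac{\varphi'(\hat x_s)e_0-(1-\theta)\EE[b_s\mid\text{history}]}{\theta}.
\]
Using an independent coin, let $\tilde b_s=b_s^\star$ with probability $\theta$, which we call an \emph{exceptional} draw, and $\tilde b_s=b_s$ otherwise. Given the history, $\tilde b_s$ has mean exactly $\varphi'(\hat x_s)e_0$. As $\delta\to0$, we have $b_s\to g_se_0$ and $b_s^\star\to\varphi'(x_s)e_0$, so the conditional variance of $\tilde b_s$ tends to a limit of at most $\sigma^2/2$. Fix $\delta$ so small that, for all histories of length $s<T$,
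\begin{equation}\label{eq:delta}
\EE\left[|\tilde b_s-\varphi'(\hat x_s)e_0|^2\mid\text{history}\right]\le\sigma^2,
\qquad|\varphi(\hat x_s)-\varphi(x_s)|\le\Delta/4.
\end{equation}

\textbf{Step 3: the objective and the oracle.} For sizes $m_X,m_Y$ chosen in Step 4, define the rectangular block-diagonal matrix
\[
\Emb(v,y)=\diag\left(v\otimes I_{m_X},\;yI_{m_Y}\right),\qquad v\in\RR^{2T+1},\ y\in\RR.
\]
The matrices $E_X=\Emb(e_0/m_X,0)$ and $E_Y=\Emb(0,1/m_Y)$ have trace norm $1$. For all $W$ of the same shape, set
\[
f(W)=h(u(W)),\qquad u(W)=\varphi(\langle E_X,W\rangle)-\eps'\langle E_Y,W\rangle,
\]
where $h(0)=0$ and $h'(u)=\min\{1,\max\{0,u/\Delta+3/2\}\}$.

Since $\inf h=-\Delta$, Assumption~\ref{as:lb} holds. The smoothness constant of $f$ is at most $\Lip(\varphi')+(C_0a+\eps')^2/\Delta\le L$, so Assumption~\ref{as:smooth} holds. Moreover,
\begin{equation}\label{eq:large}
u(W)\ge-\Delta/2\quad\Longrightarrow\quad\nabla f(W)=\varphi'(\langle E_X,W\rangle)E_X-\eps'E_Y\ \text{ and }\ \nuc{\nabla f(W)}\ge\eps'.
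\end{equation}

Suppose that $u(W)\ge-\Delta/2$ and $W=\Emb(v_s,y)$ for some $y$ and some history of length $s<T$. By Step 2, this history is unique. The oracle then draws $\tilde b_s$ afresh from its conditional law and returns $\Emb(\tilde b_s/m_X,-\eps'/m_Y)$. At every other point it returns the exact gradient. The oracle is unbiased by \eqref{eq:large}. By \eqref{eq:delta}, it satisfies Assumption~\ref{as:noise} with $V=\sigma E_X$.

\textbf{Step 4: the projector.} A non-exceptional output has singular value $|b_s|/m_X$ on the first $m_X$ rows and $\eps'/m_Y$ on the last $m_Y$ rows. The norm $|b_s|$ takes finitely many positive values, none of which depends on $m_X$ or $m_Y$.

If $q\le1/2$, take $m_X=r$ and $m_Y$ so large that the first rows always form the leading subspace. If $q>1/2$, take $m_Y=r$ and $m_X$ so large that the last rows do. In either case, $Q_t$ in \eqref{eq:gum} selects the last rows with probability $\alpha$ (a \emph{$Y$-period}) and the first rows otherwise (an \emph{$X$-period}).

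Draw three independent objects in advance: the period types, the exceptional coins, and the bits of the scalar process. The bits are used in order during the $X$-periods. Oracle calls in $Y$-periods use separate bits, which the projection discards. Let $s_X$ and $s_Y$ count the steps of each type among the first $s$ steps.

We have $\msign(\Emb(\Gamma,0))=\Emb(\Gamma/|\Gamma|,0)$, and the momentum restarts after every $K$ steps of type $X$. Each step of type $Y$ increases $y$ by $\eta$. By induction,
\begin{equation}\label{eq:ideal}
W_s=\Emb(v_{s_X},\eta s_Y),
\end{equation}
provided that no earlier draw was exceptional and all earlier iterates had $u\ge-\Delta/2$.

\textbf{Step 5: the gradient stays large.} Let $u_s=\varphi(\hat x_{s_X})-\eps'\eta s_Y$ be the value of $u$ at the right side of \eqref{eq:ideal}. We claim that, with probability at least $1/6$, $u_s\ge-\Delta/2$ for all $s<T$.

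If $\eta<\eta_0$, then $u_s=-\eps'\eta s_Y$ is nonincreasing, and $\EE[-u_{T-1}]\le\eps'\eta\alpha T\le a\eta_0T/6$. Note that
\[
\frac{\Delta}{a\eta_0}=\max\left\{\frac{L\Delta}{2C_0a^2},\frac{L\Delta\sigma^2}{4C_0^2a^4}\right\}\ge c\,\cT(\alpha\eps)\ge T.
\]
So $\EE[-u_{T-1}]\le\Delta/6$, and the claim follows from Markov's inequality.

If $\eta\ge\eta_0$, apply \eqref{eq:max} to the period types with $\lambda=3/2$. With probability at least $1/3$, for every $t$, the first $t$ periods contain at most $\frac32\alpha t$ periods of type $Y$, and hence at least $t/4$ of type $X$. Then $s_Y\le6\alpha s_X$ at all period boundaries. Both sides are affine in $s$ within a period, so this holds for all $s$. Independently, \eqref{eq:ascent} holds with probability at least $1/2$. On both events, Step 1 and \eqref{eq:delta} give
\[
u_s\ge a\eta s_X-\frac\Delta4-\frac\Delta4-6\alpha\eps'\eta s_X=-\frac\Delta2.
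\]
This proves the claim.

Independently again, none of the $T$ coins is exceptional with probability at least $1/2$. So with probability at least $1/12$, \eqref{eq:ideal} holds with $u(W_s)\ge-\Delta/2$ for all $s<T$. By \eqref{eq:large}, $\EE[\min_{s<T}\nuc{\nabla f(W_s)}]\ge\eps'/12=2\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

For $x\in\RR^d$, let $\prog_a(x)$ be the largest $i$ with $|x_i|>a$, or $0$ if there is none. We use the following known result.

\begin{lemma}[Zero chain; {\citealp{carmon}; \citealp[Lemma 2]{arjevani}}]\label{lem:chain}
For every $d\ge1$ there is a function $F_d:\RR^d\to\RR$ such that:
\begin{enumerate}
\item[(a)] $F_d(0)-\inf F_d\le12d$;
\item[(b)] $\nabla F_d$ is $152$-Lipschitz in the Euclidean norm, and $\|\nabla F_d\|_\infty\le23$;
\item[(c)] $\prog_0(\nabla F_d(x))\le\prog_{1/2}(x)+1$ for all $x$;
\item[(d)] $\|\nabla F_d(x)\|_\infty>1$ whenever $\prog_1(x)<d$.
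\end{enumerate}
\end{lemma}

Following \citet{arjevani}, let $z\sim\mathrm{Bernoulli}(p)$, and let $g(x,z)$ be $\nabla F_d(x)$ with coordinate $\prog_{1/2}(x)+1$, if it exists, multiplied by $z/p$. This estimator is unbiased. Only one coordinate is noisy, and its variance is at most $23^2(1/p-1)$. By (c),
\begin{equation}\label{eq:support}
\prog_0(g(x,z))\le\prog_{1/2}(x)+z.
\end{equation}

We hide each coordinate of the chain in a $k\times k$ Gaussian matrix. The low-rank iterations reveal only $\cO(k)$ linear measurements and $\cO(k)$ bits about it, which is too little to move that coordinate.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Set
\[
\lambda=\frac{9\cdot152\cdot24\,\eps}{L},\qquad d=\left\lfloor\frac{\Delta}{288\,\eps\lambda}\right\rfloor,\qquad\frac1p=1+\left(\frac{\sigma}{3312\,\eps}\right)^2.
\]
For small $c$ we have $d\ge1$ and $T\le d/(2qp)$. Take $m=k+r$ and $n=dk+r$. All asymptotic notation below refers to $k\to\infty$ with the other parameters fixed, and is uniform over methods.

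\textbf{Step 1: the objective.} Let $A_1,\dots,A_d\in\RR^{k\times k}$ have independent $\mathcal N(0,1/k)$ entries. Let $W^{(1)},\dots,W^{(d)}$ be the first $d$ consecutive $k\times k$ tiles in the top $k$ rows of $W$. Define
\[
x_i(W)=\frac{\langle A_i,W^{(i)}\rangle}{\lambda k},\qquad f(W)=24\eps\lambda F_d(x(W)).
\]
For $y\in\RR^d$, let $\cA(y)=\frac1k[y_1A_1\ \cdots\ y_dA_d]$, padded with zeros to size $m\times n$. Then $\nabla f(W)=24\eps\,\cA(\nabla F_d(x(W)))$.

Let $\cE$ be the event that $\op{A_i}\le3$ and $\|A_i\|_{\mathrm F}^2\ge k/2$ for all $i$. It is standard that $\op{A_i}\to2$ and $\|A_i\|_{\mathrm F}^2/k\to1$ in probability, so $\PP(\cE)\to1$. On $\cE$ we have $\nuc{A_i}\ge\|A_i\|_{\mathrm F}^2/\op{A_i}\ge k/6$, and therefore
\begin{equation}\label{eq:embed}
\cA(y)\cA(y)^\top\preceq\frac{9\|y\|_2^2}{k^2}\diag(I_k,0),\qquad\frac{\|y\|_\infty}6\le\nuc{\cA(y)}\le3\|y\|_2.
\end{equation}
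By duality, $\|x(W)\|_2\le3\op W/\lambda$. Parts (a) and (b) of Lemma~\ref{lem:chain} now give Assumptions~\ref{as:lb} and~\ref{as:smooth} on $\cE$.

\textbf{Step 2: the oracle.} Let $\Lambda$ be an $r\times r$ diagonal matrix with distinct positive diagonal entries and trace $1$. The oracle returns
\[
G(W)=24\eps\,\cA\big(g(x(W),z)\big)\pm\frac\sigma2\diag(0_{k\times dk},\Lambda),
\]
with an independent uniform sign. By \eqref{eq:embed} and the choice of $p$, on $\cE$ the noise satisfies
\[
\EE[NN^\top]\preceq\frac{\sigma^2}4\diag\left(I_k/k^2,\ \Lambda^2\right).
\]
The square root of the right side has trace $\sigma$, so Assumption~\ref{as:noise} holds. On $\cE$, the first summand of $G(W)$ has spectral norm $\cO(1/k)$, uniformly in $W$. For large $k$, observation (i) therefore always consists of the last $r$ coordinate axes.

\textbf{Step 3: virtual runs.} Condition on the internal randomness of the method, the oracle bits $z_s$ and the signs. Only the $A_i$ remain random. Put $j_s=\sum_{s'<s}\zeta_{s'}z_{s'}$. For each fixed sequence $\omega$ of messages, define a \emph{virtual run} of the method by three changes:
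\begin{itemize}
\item observation (i) is replaced by the last $r$ coordinate axes;
\item observation (ii) is read from $\omega$;
\item when $\zeta_s=1$, the tiles of $G_s$ with index $i>j_{s+1}$ are replaced by zero.
\end{itemize}
Denote its queries by $W_s^\omega$.

Fix $\omega$, $s<T$ and $i>j_s$, and condition further on all Gaussian matrices other than $A_i$. Up to the evaluation of $x_i(W_s^\omega)$, the virtual run accesses $A_i$ only through adaptively chosen linear measurements. Each iteration makes one measurement for $x_i$ and at most $rk$ for observation (iii). Full observations reveal nothing more, since tile $i$ is zeroed in all of them before iteration $s$. In total there are at most $\nu=T(rk+1)$ measurements, and $\nu\le k^2$ for large $k$.

Orthonormalize the measurement directions as they occur, and pad the list to length $\nu$. Each direction is determined by the earlier answers and is orthogonal to the earlier directions. By rotation invariance, the answers are i.i.d.\ $\mathcal N(0,1/k)$. So the projection of $A_i$ onto the span of the directions has squared Frobenius norm $Z/k$, where $Z$ is chi-squared with $\nu$ degrees of freedom.

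The $i$-th tile of $W_s^\omega$ lies in this span and has Frobenius norm at most $D\sqrt k$. Hence $|x_i(W_s^\omega)|\le D\sqrt Z/(\lambda k)$. Since $\EE\,\mathrm e^{Z/4}=2^{\nu/2}$,
\[
\PP\left(|x_i(W_s^\omega)|>\tfrac12\right)\le2^{\nu/2}\exp\left(-\frac{\lambda^2k^2}{16D^2}\right).
\]
There are $\mathrm e^{\cO(k)}$ triples $(\omega,s,i)$, and $\nu=\cO(k)$. By a union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:prog}
\prog_{1/2}\big(x(W_s^\omega)\big)\le j_s\quad\text{for all }\omega\text{ and all }s<T.
\end{equation}
The estimate is uniform in the variables on which we conditioned.

\textbf{Step 4: the real run.} Suppose that $\cE$ and \eqref{eq:prog} hold, and let $\omega$ be the message sequence of the real run. We show by induction that the real and virtual runs coincide. Suppose they have made the same observations before iteration $s$, so that $W_s=W_s^\omega$. If $\zeta_s=0$, their next observations agree by Step 2 and the choice of $\omega$. If $\zeta_s=1$, then by \eqref{eq:support} and \eqref{eq:prog}, the tiles beyond $j_s+z_s=j_{s+1}$ are already zero. So the observations agree in this case too.

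If in addition $j_T<d$, then Lemma~\ref{lem:chain}(d) and \eqref{eq:embed} give $\nuc{\nabla f(W_s)}>4\eps$ for all $s<T$. Now remove the conditioning. We have $\EE j_T\le qpT\le d/2$, so $\PP(j_T<d)\ge1/2$. For large $k$, it follows that with probability at least $1/3$, the event $\cE$ holds and all $T$ gradient norms exceed $4\eps$.

By averaging, some fixed $(A_1,\dots,A_d)\in\cE$ has conditional probability at least $1/3$ of this outcome. The corresponding problem satisfies Assumptions~\ref{as:lb}--\ref{as:noise}, and $\EE[\min_{s<T}\nuc{\nabla f(W_s)}]\ge4\eps/3$.
\end{proof}

\section{Limitations}

The results are worst-case bounds, and GUM-D has not been tested in training. The analysis shows that the low-rank steps are harmless, but it does not quantify the gain from a good projector. The hard problems are high-dimensional, so better dimension-dependent rates are not excluded. Theorem~\ref{thm:gumlower} treats constant hyperparameters and the update analyzed by \citet{gum}; their experiments use a slightly different full-rank rule. Theorem~\ref{thm:minimax} assumes bounded iterates and a sampling schedule that does not react to the gradients. It does not cover methods that write the full residual gradient into the weights at every step.

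\end{document}
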